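# How Many Arms Does Free Exploration Keep Alive?

Claude

*Autonomous unpublished manuscript*

## Abstract

Myopic users with different tastes pull different arms, so some exploration happens without incentives. We ask how much of a large catalogue this exploration sustains, and how much money it takes to do better. We use the model of Chen, Frazier and Kempe, with Gaussian noise and $N$ arms scattered over a curved Pareto frontier in $d$ attributes, so that every arm is somebody's favorite.

Without payments, only $\Theta(N^{(d-1)/(d+1)})$ arms are pulled forever, and the long-run regret per user is $\Theta(N^{-2/(d+1)})$. These are the exponents of a random polytope. Payments can lower the order of this regret if and only if the expected total budget grows faster than $N/\log^2N$. Necessity holds even for a principal who knows all arms and all users. Sufficiency holds for a coupon scheme that looks only at how many reviews each arm has. Finally, we show that for any placement of the arms in the unit cube, unpaid users abandon all but a polynomially small fraction of them.

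**Keywords:** Incentivized Exploration, Many-Armed Bandits, Social Learning, Random Polytopes

## 1. Introduction

A review platform may list thousands of products, each ideal for some customers. A product stays in use only while somebody finds its current ratings the most attractive. If a few unlucky reviews make it everyone's second choice, nobody writes the review that would correct the mistake. Users with identical tastes end up on one product. Users with diverse tastes end up on more than one, but on how many?

Chen et al. (2018) give a model in which to ask this. Arms have unknown attribute vectors, each pull publishes a noisy copy of the pulled arm's vector, and agents have private linear utilities. Following Frazier et al. (2014), a principal may pay for pulls. If each arm is best for a fraction $p$ of the agents, Chen et al. obtain regret polylogarithmic in the horizon with expected payments $O(N^2e^{2/p})$, or polynomial payments when $p$ is known. Their payments make all estimates accurate, after which diversity does the remaining exploration. Related work on payments likewise aims at learning every relevant arm (Wang and Huang, 2018; Agrawal and Tulabandhula, 2020).

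Two lines of work study unpaid, or *greedy*, play. The first asks whether it succeeds. It does under suitable diversity or warm-start conditions (Kannan et al., 2018; Bastani et al., 2021), and in many other settings it fails with positive probability (Banihashem et al., 2023; Slivkins et al., 2025). The second shows that, with identical users, an abundance of arms is itself a source of exploration (Bayati et al., 2020; Jedor et al., 2021). Bayati et al. leave open how this source combines with diversity among users. We know of no earlier result that counts the arms that stay in use, or that finds the smallest budget that improves on greedy play in a large catalogue.

We answer both questions for vector-valued reviews. The arms are drawn at random from a curved frontier, and an arm *survives* if it is pulled infinitely often. Informally:

**Theorem 1** *Although all $N$ arms are someone's best, $\Theta(N^{(d-1)/(d+1)})$ of them survive without payments, and the long-run regret per agent is $\Theta(N^{-2/(d+1)})$. Regret $o(N^{-2/(d+1)})$ is achievable with expected total payments $B$ if and only if $B\log^2N/N\to\infty$.*

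With two attributes, for example, the number of survivors is of order $N^{1/3}$.

We borrow one idea from Bayati et al.: an arm whose running average never drops much puts a floor under greedy play. We make this floor hold for a continuum of tastes at once. We then use it in the opposite direction, as an obstacle that every other arm must avoid or be paid across. Our main technical step bounds an arm's survival probability in terms of the money spent on it.

## 2. Preliminaries

There are $N$ arms with attribute vectors $\mu_i\in\mathbb R^d$, where $d\ge2$. A pull of arm $i$ publishes a *review* $\mu_i+\zeta$, with independent noise $\zeta\sim\mathcal N(0,I_d)$. Other noise variances reduce to this one by rescaling. Each arm starts with one free review, and $\hat\mu_{t,i}$ is its average review before round $t$.

In round $t$, the principal offers payments $c_{t,i}\ge0$. An agent with an independent type $\theta_t\sim f$ pulls an arm $i_t$ maximizing $\theta_t\cdot\hat\mu_{t,i}+c_{t,i}$ and is paid $c_{t,i_t}$. The cumulative regret and the *long-run regret* are
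$$R_T=\sum_{t\le T}\Big(\max_i\theta_t\cdot\mu_i-\theta_t\cdot\mu_{i_t}\Big),\qquad \rho=\limsup_{T\to\infty}\frac{\mathbb E R_T}{T}.$$
Payments are totaled over the infinite horizon.

Types lie in $U=\{\theta\in\mathbb R^d_{\ge0}:|\theta|=1\}$. The normalization does not affect unpaid choices; it fixes the exchange rate between money and utility. A distribution on $U$ is *regular* if its density with respect to surface measure lies between two positive constants. Such a distribution gives mass $\Theta(r^{d-1})$ to every *cap* $\{\theta\in U:|\theta-v|\le r\}$ with $v\in U$ and $r\le2$.

**Assumption 1 (Diverse tastes)** *The distribution $f$ is regular.*

**Assumption 2 (Curved frontier)** *There are a continuous map $x:U\to\mathbb R^d$ and constants $0<a\le A$ such that $h(\theta):=\theta\cdot x(\theta)$ satisfies*
$$a|\theta-u|^2\le h(\theta)-\theta\cdot x(u)\le A|\theta-u|^2\qquad(\theta,u\in U).$$
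*The arms are $\mu_i=x(u_i)$, where the $u_i$ are i.i.d. from a regular distribution.*

Thus $x(u)$ is the ideal product for type $u$. One may take $x(u)=u$, or the boundary point with outer normal $u$ of any smooth convex body of positive curvature. Almost surely, the instance meets all three assumptions of Chen et al.: types are bounded and nonnegative, arm $i$ is best for the types near $u_i$, and near-ties occupy thin bands of the sphere. Expectations include the draw of the arms.

We generate each arm's noise in advance, on a *tape*. Let $S_i(n)$ be the sum of the first $n$ noise vectors of arm $i$, and put
$$X_i(n)=\mu_i+S_i(n)/n,\qquad W_i(n)=u_i\cdot S_i(n).$$
Let $m_i\le\infty$ be the number of reviews that arm $i$ ever receives. The set of survivors is $\mathcal V=\{i:m_i=\infty\}$. We write
$$h_{\mathcal V}(\theta)=\max_{i\in\mathcal V}\theta\cdot\mu_i,\qquad D=\int(h-h_{\mathcal V})\,df.$$

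We use three classical facts (Feller, 1971; Revuz and Yor, 1999).

- **(F1)** Brownian motion with drift $\eta>0$, started at $y>0$, stays positive forever with probability $1-e^{-2\eta y}$. If it is killed at $0$, its density at $z>0$ after time $k$ is $(2\pi k)^{-1/2}e^{-(z-y-\eta k)^2/(2k)}(1-e^{-2yz/k})\le yzk^{-3/2}$.
- **(F2)** (Sparre Andersen.) A centered Gaussian walk started at $0$ is positive at times $1,\dots,n$ with probability $\binom{2n}{n}4^{-n}=\Theta(n^{-1/2})$.
- **(F3)** (Burkholder–Davis–Gundy and Doob.) For a Brownian motion $W$ and a bounded stopping time $\tau$, $\mathbb E\tau^{3/2}\le C\,\mathbb E|W(\tau)|^3$.

**Roles of parameters:** We let $N$ grow and always assume that it is sufficiently large. Positive constants $c,C$, and those in asymptotic notation, depend only on $d,a,A$ and the density bounds. Throughout,
$$\epsilon=N^{-2/(d+1)},\qquad\text{so that}\qquad N\epsilon=\epsilon^{-(d-1)/2}=N^{(d-1)/(d+1)}.$$

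## 3. Overview of Results and Discussion

Theorems 2–4 are under Assumptions 1 and 2.

**Theorem 2** *Suppose that no payments are offered.*

1. *$\mathbb E|\mathcal V|=\Theta(N^{(d-1)/(d+1)})$. Moreover, $|\mathcal V|/N^{(d-1)/(d+1)}$ and its reciprocal are bounded in probability.*
2. *Uniformly in $n\ge1$, the expected fraction of arms that ever reach $n$ reviews is $\Theta(n^{-1/2}+\epsilon)$.*
3. *$\rho=\Theta(\epsilon)$, and $\mathbb ER_T=O(N\log^{3/2}N+\epsilon T)$ for every $T$.*

**Theorem 3** *Every policy with expected total payments at most $\lambda N/\log^2N$ has*
$$\rho\ge c\,\epsilon\,(1+\lambda)^{-2/(d-1)}-CN^{-2/(d-1)}.$$
*This holds even if the principal knows all $\mu_i$ and all $\theta_t$ in advance.*

**Theorem 4** *For $1\le M\le\log N$, Algorithm 1 has expected total payments $O(M^3N/\log^2N)$. It achieves $\rho=O((MN)^{-2/(d+1)})$ and $\mathbb E|\mathcal V|=\Omega((MN)^{(d-1)/(d+1)})$.*

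Theorems 3 and 4 give the threshold in Theorem 1. A bounded $\lambda$ leaves $\rho=\Omega(\epsilon)$, whereas $\lambda\to\infty$ lets us take $M\to\infty$. Theorem 3 also shows that sublinear regret, meaning $\rho=0$, costs $\Omega(N^{(d+3)/(d+1)}/\log^2N)$.

The loss of most arms does not depend on a random or curved frontier.

**Theorem 5** *There is $\alpha=\alpha(d)>0$ such that, for all $\mu_1,\dots,\mu_N\in[0,1]^d$ and every distribution $f$ on $U$, unpaid play has $\mathbb E|\mathcal V|=O(N^{1-\alpha})$.*

The exponents in Theorem 2 are familiar from geometry. The convex hull of $N$ uniform points *inside* a smooth, positively curved body has $\Theta(N^{(d-1)/(d+1)})$ vertices in expectation, and its mean width falls short by $\Theta(N^{-2/(d+1)})$ (Rényi and Sulanke, 1963; Schneider and Wieacker, 1980; Bárány, 1989). Our arms lie *on* the boundary. However, a running average stays above its mean minus $\eta$ forever with probability $\Theta(\eta)$. Judged by its worst moment, an arm therefore looks like a point at a uniformly random depth.

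Unpaid agents nevertheless select well. Any $k$ arms leave an average shortfall of $\Omega(k^{-2/(d-1)})$ from the frontier (Lemma 6), and the survivors match this order. The regret is due to how few survive.

The factor $\log^2N$ has the following intuition. An arm abandoned after $n$ reviews typically falls only slightly short of being chosen. Offering about $\beta/\sqrt n$ for its next $\beta^2n$ pulls costs $\beta^3\sqrt n$ and gives it a chance of about $\beta\sqrt n\,\epsilon$ to survive. By the power law in Theorem 2, each of $\Theta(\log N)$ scales of $n$ contributes equally. The number of chances is thus multiplied by about $\beta\log N$, at a cost of $\beta^3\log N$ per arm. The effect becomes significant at $\beta=1/\log N$.

## 4. Main Algorithm and Analysis

The algorithm waits for unpaid play to settle and then issues one batch of coupons. It needs neither $f$, nor the frontier, nor the contents of any review.

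> **Algorithm 1: Second-chance coupons**
>
> Set $\beta=M/\log N$, $n_0=\lceil\epsilon^{-1/2}\rceil$, $n_1=\lfloor\epsilon^{-1}\rfloor$ and $T_0=N^5$.
>
> 1. Offer nothing for $T_0$ rounds. Let $\nu_i$ be the resulting number of reviews of arm $i$.
> 2. Give each arm with $n_0\le\nu_i\le n_1$ a stock of $\lceil\beta^2\nu_i\rceil$ coupons, each worth $2\beta/\sqrt{\nu_i}$.
> 3. In every later round, offer one coupon on each arm that has any left. A coupon is spent when its arm is pulled.

### 4.1. General Lemmas

Proofs omitted from this section appear in the appendices. The first lemma relates long-run regret to the survivors.

**Lemma 6** *(a) Under every policy, $D\ge c|\mathcal V|^{-2/(d-1)}$ and $\rho\ge\mathbb ED-CN^{-2/(d-1)}$.*

*(b) Suppose that after some fixed round, the offer on each arm $j$ is a function $\gamma_j(n)$ of its current review count, chosen at that round and zero for large $n$. Put $X_j(\infty)=\mu_j$ and $\gamma_j(\infty)=0$. Then $\rho\le\mathbb ED$, and almost surely*
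$$h_{\mathcal V}(\theta)\ge\theta\cdot X_j(m_j)+\gamma_j(m_j)\qquad\text{for all }j\text{ and }\theta\in U.$$

The next lemma says that protecting a whole cap of tastes from underestimation is, up to a constant, as likely as protecting one taste.

**Lemma 7** *Let $S$ be a standard Gaussian walk in $\mathbb R^d$, let $w\in U$, and let $0<\eta\le1$. With probability at least $c\eta$, we have $\theta\cdot S(n)\ge-2\eta n$ for all $n\ge1$ and all $\theta\in U$ with $|\theta-w|\le\sqrt\eta$.*

For a set $J$ of arms, define the *depth of the floor*, and a localized version of it, by
$$\Delta_J(\theta)=h(\theta)-\max_{j\in J}\inf_{n\ge1}\theta\cdot X_j(n),\qquad \eta_J(v)=\sup_{\theta\in U}\Big(\Delta_J(\theta)-\frac a4|\theta-v|^2\Big).$$
Almost surely $\eta_J(v)\ge\Delta_J(v)\ge0$. These quantities do not depend on the policy or on the agents' types. In every round, type $\theta$ sees some arm in $J$ with estimated utility at least $h(\theta)-\Delta_J(\theta)$.

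**Lemma 8** *Fix $J$ with $|J|\ge N/3$, and let $K=4A+2$. For $0<\eta\le1$ and any cap of radius $\sqrt\eta$,*
$$\Pr[\Delta_J>K\eta\text{ somewhere in the cap}]\le\exp\big(-c(\eta/\epsilon)^{(d+1)/2}\big).\tag{1}$$
*Moreover, $\mathbb E\eta_J(v)\le C\epsilon$ for every $v\in U$.*

Split the arms into two fixed halves, and let $J(i)$ be the half not containing $i$. Define
$$\eta_i=\sup_{\theta\in U}\Big(\Delta_{J(i)}(\theta)-\frac a2|\theta-u_i|^2\Big)\ge0.$$
Since $|\theta-v|^2\le2|\theta-u_i|^2+2|u_i-v|^2$, we have
$$\eta_i\le\eta_{J(i)}(v)+\frac a2|u_i-v|^2\qquad(v\in U).\tag{2}$$
Taking $v=u_i$, which is independent of the other half, gives $\mathbb E\eta_i\le C\epsilon$.

**Lemma 9** *An agent who pulls arm $i$ when it has $k$ reviews is paid at least*
$$\pi_k=\frac1k\big(-W_i(k)-\eta_ik-Q_k\big)_+,\qquad\text{where } Q_k=\frac{|S_i(k)|^2}{2ak}.$$

**Proof** Let $\theta$ be the agent's type and $e=S_i(k)/k$. Offers on other arms are nonnegative, so the payment is at least
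$$\begin{aligned}h(\theta)-\Delta_{J(i)}(\theta)-\theta\cdot\mu_i-\theta\cdot e&\ge\frac a2|\theta-u_i|^2-\eta_i-u_i\cdot e-|\theta-u_i||e|\\&\ge-\eta_i-u_i\cdot e-\frac{|e|^2}{2a}.\qquad\blacksquare\end{aligned}$$

Our main technical lemma concerns a single walk that is charged these prices for as long as it continues.

**Lemma 10** *Fix $u_i$ and $\eta_i\ge0$. Let $m\ge1$ be a possibly infinite stopping time of $S_i$, and let $b=\mathbb E\sum_{1\le k<m}\pi_k$. For every integer $n\ge1$ with $\eta_i^2n\le1$,*
$$\Pr[m\ge n]\le\frac{C\,(1+b\log^2(en))}{\sqrt n}.$$

To apply it, condition on everything except the tape of arm $i$: all $u_j$, all types, the other tapes, and the principal's randomness. This fixes $u_i$ and $\eta_i$. Whether arm $i$ ever receives review $k+1$ is then determined by its first $k$ reviews, so $m_i$ is a stopping time. By Lemma 9, $b$ is at most the conditional expected payment on arm $i$. This reasoning also covers a principal who knows the arms and the types.

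### 4.2. Counting the Survivors

**Proof of Theorem 2.** Without payments, $b=0$. When $\eta_i\le1$, apply Lemma 10 at $\min(n,\lfloor\eta_i^{-2}\rfloor)$. It bounds the conditional probability of $m_i\ge n$ by $C(n^{-1/2}+\eta_i)$. This bound is trivial when $\eta_i>1$. Averaging gives
$$\Pr[m_i\ge n]\le C(n^{-1/2}+\epsilon).\tag{3}$$
In particular, $\mathbb E|\mathcal V|\le CN\epsilon$.

Lemma 6(b) gives $h-h_{\mathcal V}\le\Delta_{[N]}$. By Lemma 8, Lemma 6(a) and Jensen's inequality,
$$C\epsilon\ \ge\ \mathbb ED\ \ge\ c\,\mathbb E\big[|\mathcal V|^{-2/(d-1)}\big]\ \ge\ c\,(\mathbb E|\mathcal V|)^{-2/(d-1)}\ \ge\ c'\epsilon.$$
Every term in this chain is therefore of order $\epsilon$. Hence $\mathbb E|\mathcal V|=\Theta(N\epsilon)$. Markov's inequality, applied to $|\mathcal V|$ and to $|\mathcal V|^{-2/(d-1)}$, completes part 1. Since $N^{-2/(d-1)}=o(\epsilon)$, Lemma 6 also gives $\rho=\Theta(\epsilon)$.

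For part 2, the upper bound is (3), and the lower bound $c\epsilon$ follows from part 1. If $m_i<\infty$, then Lemma 6(b) at $\theta=u_i$ gives $W_i(m_i)\le0$. Thus $\Pr[m_i\ge n]\ge cn^{-1/2}$ by (F2).

It remains to bound $\mathbb ER_T$. The regret in round $t$ is at most $\Delta_{[N]}(\theta_t)+|\hat\mu_{t,i_t}-\mu_{i_t}|$. The first term has mean $O(\epsilon)$. For the second, put $\ell=4\sqrt{\log N}$ and $Z_n=|S_i(n)|/\sqrt n$. Then
$$\frac{|S_i(n)|}{n}\le\epsilon+\frac{\ell}{\sqrt n}\mathbf 1[n\le\ell^2/\epsilon^2]+Z_n\mathbf 1[Z_n>\max(\ell,\epsilon\sqrt n)].$$
Each pair $(i,n)$ occurs in at most one round, and only if $m_i>n$. The first summand contributes $\epsilon T$ overall. By (3), the second contributes $O(\ell\log N+\ell^2)$ per arm in expectation. The third has mean at most $Ce^{-\ell^2/8-\epsilon^2n/8}$, whose sum over $n$ is $O(N^{-2}\epsilon^{-2})=O(1)$. ∎

### 4.3. Bounding the Necessary Payment

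A principal could concentrate her budget where the floor happens to be deep. We therefore examine the neighborhood of a typical taste.

**Proof of Theorem 3.** By Lemma 8, there is a constant $z\ge1$ such that for each $v$, with probability at least $3/4$, both halves $J$ satisfy $\eta_J(v)\le z\epsilon$. Let $\bar\eta=(z+a)\epsilon$ and $\mathcal V'=\{i\in\mathcal V:\eta_i\le\bar\eta\}$.

Let $b_i$ be the expected payment on arm $i$. Apply Lemma 10 conditionally, on the event $\eta_i\le\bar\eta$, with $n=\lfloor\bar\eta^{-2}\rfloor$. This gives
$$\mathbb E|\mathcal V'|\le C\epsilon\sum_i(1+b_i\log^2N)\le C(1+\lambda)N\epsilon.$$

Draw $v\sim f$ independently of everything else, and set $r^2=c_0\epsilon(1+\lambda)^{-2/(d-1)}$ with $c_0\le1$. The probability that $|u_i-v|\le r$ for some $i\in\mathcal V'$ is at most $Cr^{d-1}(1+\lambda)N\epsilon$. This is at most $1/4$ for a small constant $c_0$.

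When both halves satisfy $\eta_J(v)\le z\epsilon$, inequality (2) puts every survivor with $|u_i-v|\le r$ in $\mathcal V'$. So with probability at least $1/2$ there is no such survivor, and then $h(v)-h_{\mathcal V}(v)\ge ar^2$. Hence $\mathbb ED\ge ar^2/2$, and Lemma 6(a) finishes the proof. ∎

### 4.4. Bounding the Algorithm's Payment and Regret

Fix $\theta\in U$ and $\eta\in[\epsilon/\log N,\ \epsilon\log N]$. Call arm $i$ *promising* if
$$|u_i-\theta|\le\sqrt\eta,\qquad n_0\le\nu_i\le n_1,\qquad\theta\cdot S_i(\nu_i)\ge-\beta\sqrt{\nu_i}.$$
The next lemma shows that unpaid play leaves many such arms.

**Lemma 11** *Uniformly in $\theta$, $\eta$ and $M$, with probability $1-O(N^{-2})$,*
$$\sum_{i\text{ promising}}\sqrt{\nu_i}\ \ge\ cN\eta^{(d-1)/2}\log N.$$

**Proof of Theorem 4.** Since $\beta^2n_0\ge1$, the coupons of arm $i$ are worth at most $4\beta^3\sqrt{\nu_i}$ in total. The first $T_0$ rounds are unpaid, so (3) gives
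$$\mathbb E[\sqrt{\nu_i};\,\nu_i\le n_1]\le\sum_{n\le n_1}n^{-1/2}\Pr[\nu_i\ge n]\le C\log N.$$
The expected total payment is therefore $O(N\beta^3\log N)=O(M^3N/\log^2N)$.

For the regret, condition on the $u_i$ and on the history through round $T_0$. This determines the promising arms, and the unread parts of the tapes remain independent Gaussian noise. For a promising arm $i$, put $s=\beta\sqrt{\nu_i}\ge1$ and $k=\lceil s^2\rceil\le2s^2$. Its walk $\theta\cdot S_i(n)$ is at least $-s$ at $n=\nu_i$. Say that the arm *recovers* if

- $\theta\cdot S_i(n)\ge-2s$ for $\nu_i\le n<\nu_i+k$, and $\theta\cdot S_i(\nu_i+k)\ge s$; and
- $\theta\cdot S_i(n)\ge-\eta n$ for all $n\ge\nu_i+k$.

By Brownian scaling, the first condition has probability at least $c$. Given the first, (F1) shows that the second has probability at least $1-e^{-2\eta s}\ge\eta s$, because $\eta s\le\sqrt\epsilon\log N\le1/2$. Promising arms thus recover independently, each with probability at least $c\eta\beta\sqrt{\nu_i}$.

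A coupon is worth $2s/\nu_i$, which covers a recovering arm's underestimate for as long as its coupons last. Such an arm therefore satisfies
$$\theta\cdot X_i(n)+\gamma_i(n)\ge\theta\cdot\mu_i-\eta\ge h(\theta)-(A+1)\eta\qquad(\nu_i\le n\le\infty).$$
Lemmas 6(b) and 11 now give
$$\Pr[h(\theta)-h_{\mathcal V}(\theta)>(A+1)\eta]\le\exp\big(-cMN\eta^{(d+1)/2}\big)+O(N^{-2}).$$

Let $\epsilon'=(MN)^{-2/(d+1)}$, which lies in $[\epsilon/\log N,\epsilon]$. Integrate this tail bound over $\eta\in[\epsilon',\epsilon\log N]$. At the upper endpoint it is $O(N^{-2})$, and $h-h_{\mathcal V}\le2A$ always. Hence $\mathbb ED=O(\epsilon')$. Lemma 6(b) gives the regret bound. Lemma 6(a) and Jensen's inequality give the bound on $\mathbb E|\mathcal V|$. ∎

## 5. Conclusion

On a curved frontier, diverse tastes sustain a growing number of arms but a vanishing share of the catalogue. A vanishing payment per arm improves the order of the resulting regret, provided that it is much larger than $1/\log^2N$.

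Theorems 3 and 4 agree on this threshold, but their exponents above it differ, and we have not determined the full trade-off. The exponent in Theorem 5 is also not sharp; it would be interesting to know whether $N^{1/3}$ is the worst case over all instances in the unit square. Finally, our proofs use Gaussian vector-valued reviews. With scalar rewards, an arm's estimates depend on who pulled it, so the floor would need a different construction.

## Appendix A. Proof of Lemma 6

(a) For a small constant $c$, the caps of radius $r=c|\mathcal V|^{-1/(d-1)}$ around the points $u_i$, $i\in\mathcal V$, have total $f$-mass at most $1/2$. Outside them, $h-h_{\mathcal V}\ge ar^2$. This proves the bound on $D$.

Let $h_N(\theta)=\max_i\theta\cdot\mu_i$. Eventually only survivors are pulled, so the regret in round $t$ is eventually at least $(h_N-h_{\mathcal V})(\theta_t)$. Given the arms, apply the strong law of large numbers to each of the finitely many possible values of $\mathcal V$. Fatou's lemma then gives $\rho\ge\mathbb E\int(h_N-h_{\mathcal V})\,df$. Finally, $\Pr[\min_i|u_i-\theta|>r]\le\exp(-cNr^{d-1})$, so $\mathbb E[h(\theta)-h_N(\theta)]\le CN^{-2/(d-1)}$.

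(b) Almost surely, each score $\theta\cdot\hat\mu_{t,j}+c_{t,j}$ converges uniformly on $U$ to $\theta\cdot X_j(m_j)+\gamma_j(m_j)$. For a survivor, this limit is $\theta\cdot\mu_j\le h_{\mathcal V}(\theta)$.

Suppose that the limit for a non-survivor exceeded $h_{\mathcal V}$ somewhere. It would do so by a fixed margin on a nonempty relatively open subset of $U$. All sufficiently late agents in that set would pull non-survivors. Almost surely every such set receives infinitely many agents, which is a contradiction.

The convergence of the scores also gives $h_{\mathcal V}(\theta_t)-\theta_t\cdot\mu_{i_t}\to0$. By the strong law and bounded convergence, $\rho=\mathbb E\int(h_N-h_{\mathcal V})\,df\le\mathbb ED$. ∎

## Appendix B. Proof of Lemma 7

Write $S(n)=W(n)w+S^\perp(n)$, where $W$ is a Brownian motion independent of the orthogonal part $S^\perp$. Let $Y(t)=W(t)+\eta t$. We use a standard ballot-type estimate to keep $Y$ away from zero.

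With probability at least $c$, we have $Y(1)\in[1,2]$. Condition on such a value. By (F1), $Y$ stays positive on $[1,\infty)$ with probability at least $1-e^{-2\eta}\ge\eta/2$. For $k\ge1$, the probability that it stays positive and also has $Y(1+k)\le\delta(k+1)^{1/8}$ is at most
$$\int_0^{\delta(k+1)^{1/8}}2zk^{-3/2}\cdot2\eta z\,dz=\tfrac43\,\eta\,\delta^3(k+1)^{3/8}k^{-3/2}.$$
For a small absolute constant $\delta\le1$, these bounds sum to at most $\eta/4$. Hence, with probability at least $c\eta$, we have $Y(n)\ge\delta n^{1/8}$ for all integers $n\ge1$.

Independently, with probability at least $c$, we have $|S^\perp(n)|^2\le\delta n^{9/8}$ for all $n$. To see this, take a large constant $n'$. The event that $|S^\perp(n)|^2\le\delta/4$ for all $n\le n'$ has positive probability. The independent event that $|S^\perp(n)-S^\perp(n')|^2\le\delta n^{9/8}/4$ for all $n>n'$ has probability at least $1/2$, by Gaussian tails and a union bound.

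When the bounds on $Y$ and $S^\perp$ both hold, $W(n)\ge-\eta n+|S^\perp(n)|^2/n$. If $|\theta-w|\le\sqrt\eta$, then $\theta\cdot w\in[1/2,1]$, and so
$$\theta\cdot S(n)\ge-\eta n+\frac{|S^\perp(n)|^2}{2n}-\sqrt\eta\,|S^\perp(n)|\ge-\tfrac32\eta n.\qquad\blacksquare$$

## Appendix C. Proof of Lemma 8

Consider a cap with center $w$ and radius $\sqrt\eta$. Independently for each $j\in J$, with probability at least $c\eta^{(d-1)/2}\cdot\eta$, the point $u_j$ lies in the cap and $S_j$ satisfies the event of Lemma 7. One such arm ensures $\Delta_J\le4A\eta+2\eta=K\eta$ throughout the cap. Since $N=\epsilon^{-(d+1)/2}$, this proves (1).

For each power of two $\eta\in[\epsilon,1]$, let $F_\eta$ be the event that $\Delta_J>K\eta$ somewhere in $\{\theta\in U:\frac a4|\theta-v|^2\le2K\eta\}$. This set is covered by $O(1)$ caps of radius $\sqrt\eta$, so $\Pr[F_\eta]\le Ce^{-c\eta/\epsilon}$. Similarly, the event $F=\{\sup_U\Delta_J>K\}$ has probability at most $Ce^{-cN}$.

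If $\theta$ contributes a positive value to the supremum defining $\eta_J(v)$, and $K\eta<\Delta_J(\theta)\le2K\eta$, then $F_\eta$ occurs. Therefore
$$\eta_J(v)\le2K\epsilon+\sum_\eta2K\eta\,\mathbf 1_{F_\eta}+\mathbf 1_F\sup_U\Delta_J.$$
The sum has expectation $O(\epsilon)$. For any fixed $j\in J$, we have $\sup_U\Delta_J\le2A+\sup_n|S_j(n)|/n$, which has a bounded second moment by Gaussian tails. By Cauchy–Schwarz, the last term has expectation $O(e^{-cN/2})$. ∎

## Appendix D. Proof of Lemma 10

Write $W_k=W_i(k)$ and $\eta=\eta_i\le1$, and assume $b<\infty$. We follow a smoothed positive part of the walk, chosen so that it is curved only where continuing costs money. Set
$$\beta=1/\log(en),\qquad w_k=k^{1/4}+\beta\sqrt k+\eta k,$$
$$G(y,w)=\begin{cases}0,&y\le-5w,\\(y+5w)^2/(4w),&-5w\le y\le-3w,\\y+4w,&y\ge-3w.\end{cases}$$
The function $G$ is nonnegative and continuously differentiable. It satisfies $0\le\partial_wG\le4$ and, almost everywhere, $0\le\partial_y^2G\le\mathbf 1[y\le-3w]/(2w)$. Define
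$$\Phi_k=\mathbb E[G(W_k,w_k);\,m>k],\qquad b_k=\mathbb E[\pi_k;\,m>k],\qquad H_\ell=1+\beta^{-2}b+\max_{1\le k\le\ell}\Phi_k.$$
Then $\sum_kb_k=b$ and $\Phi_1\le C$.

*Step 1: growth of the potential.* For a standard normal $Z$ and $w\ge1$, Taylor's formula gives
$$\begin{aligned}\mathbb EG(y+Z,w)-G(y,w)&\le\frac{\mathbb E[Z^2;\,y-|Z|\le-3w]}{4w}\\&\le\frac{\mathbf 1[y\le-2w]}{w}+\mathbb E[Z^2;\,|Z|\ge w].\end{aligned}$$
If $W_k\le-2w_k$ and $Q_k\le k^{1/4}$, then $k\pi_k\ge w_k$. In that case
$$1/w_k\le k\pi_k/w_k^2\le\beta^{-2}\pi_k.$$
The event $\{m>k\}$ contains $\{m>k+1\}$ and is determined by the first $k$ steps. Consequently,
$$\Phi_{k+1}\le\Phi_k+4(w_{k+1}-w_k)\Pr[m>k]+\beta^{-2}b_k+\delta_k,\tag{4}$$
where $\delta_k=\Pr[Q_k>k^{1/4}]+\mathbb E[Z^2;\,|Z|\ge k^{1/4}]$. Since $2aQ_k$ has the $\chi^2_d$ distribution, $\sum_k\delta_k\le C$.

*Step 2: the potential controls survival.* If $W_k\ge-3w_k$, then $|W_k|\le3G(W_k,w_k)$. Otherwise $\eta k\le|W_k|/3$, and the definition of $\pi_k$ gives $|W_k|\le\frac32(k\pi_k+Q_k)$. Thus
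$$\mathbb E[|W_k|;\,m>k]\le3\Phi_k+2kb_k+C.$$
Taylor's formula also gives $\mathbb E|y+Z|^3-|y|^3\le C(1+|y|)$. Embed the walk in a Brownian motion and apply (F3) to $\tau=\min(m,\ell)$:
$$\ell^{3/2}\Pr[m\ge\ell]\le C\,\mathbb E|W_\tau|^3\le C\sum_{k=0}^{\ell-1}\mathbb E[1+|W_k|;\,m>k]\le C\ell H_\ell.$$
That is,
$$\Pr[m\ge\ell]\le CH_\ell/\sqrt\ell.\tag{5}$$

*Step 3: closing the recursion.* Summing (4) and substituting (5) yields
$$H_\ell\le C(1+\beta^{-2}b)+C\sum_{k=1}^{\ell-1}\frac{w_{k+1}-w_k}{\sqrt k}\,H_k.$$
By the choice of $\beta$, and because $\eta\sqrt n\le1$,
$$\sum_{k=1}^{n-1}\frac{w_{k+1}-w_k}{\sqrt k}\le\sum_{k=1}^{n-1}\Big(k^{-5/4}+\frac\beta k+\frac\eta{\sqrt k}\Big)\le C.$$
The discrete Gronwall inequality gives $H_n\le C(1+\beta^{-2}b)$. Now apply (5) with $\ell=n$. ∎

## Appendix E. Proof of Lemma 11

The counts $\nu_i$ are dependent, so we compare them with independent hitting times. We first show that the following statements hold together with probability $1-O(N^{-2})$.

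1. For all $i$ and $n\le T_0+1$, we have $|S_i(n)|\le\sqrt n\log N$ and $|S_i(n)-S_i(n-1)|\le\log N$.
2. For all $i$, we have $\eta_i\le K\epsilon\log N$.
3. In some round $t\le T_0$, every arm satisfies $u_i\cdot(\hat\mu_{t,i}-\mu_i)\le\epsilon$.

Statement 1 follows from Gaussian tails. For statement 2, cover $U$ by $O(N)$ caps of radius $\sqrt{\epsilon\log N}$ and apply (1) to both halves, noting that $(d+1)/2>1$.

For statement 3, designate in each round a cap of radius $\epsilon/(4\log N)$. Center it at $u_i$ for the first arm $i$ that violates the inequality, or at a fixed point if there is none. The cap is chosen before $\theta_t$ is drawn and has mass at least $c(\epsilon/\log N)^{d-1}\ge N^{-2}$. So, except with exponentially small probability, at least $N^3/2$ of the first $T_0$ agents land in their designated caps.

Suppose that statement 1 holds and statement 3 fails. All estimation errors then have norm at most $\log N$, so each of these agents values the violating arm at $h(\theta_t)+\epsilon/2$ or more. The agent therefore pulls an arm whose error has norm at least $\epsilon/2$. By statement 1, that arm has at most $4\epsilon^{-2}\log^2N$ reviews. There can be at most $4N\epsilon^{-2}\log^2N=o(N^3)$ such pulls, a contradiction.

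Now assume statements 1–3, and let $\tau_i=\min\{n\ge1:W_i(n)\le1\}$. Since $\epsilon n_1\le1$, statement 3 gives
$$\nu_i\ge\min(\tau_i,n_1).\tag{6}$$
The first $T_0$ pulls are unpaid. Lemma 9 and statements 1 and 2 thus give $W_i(k)\ge-\eta_ik-Q_k\ge-C\log^2N$ for $1\le k<\min(\nu_i,n_1)$. Allowing for one more step of the walk,
$$W_i(k)\ge-\log^3N\qquad\text{for all }k\le\min(\nu_i,n_1).\tag{7}$$

Call arm $i$ *marked* if $n_0\le\tau_i\le n_1/2$ and $W_i(2\tau_i)-W_i(\tau_i)\le-\sqrt{\tau_i}$. A marked arm has $W_i(2\tau_i)\le1-\sqrt{n_0}<-\log^3N$. By (6) and (7), it therefore has $n_0\le\tau_i\le\nu_i<2\tau_i\le n_1$. If also $|u_i-\theta|\le\sqrt\eta$, then
$$\theta\cdot S_i(\nu_i)\ge W_i(\nu_i)-\sqrt{\eta\nu_i}\log N\ge-2\log^3N\ge-\beta\sqrt{\nu_i}.$$
So every marked arm in the cap is promising, and the sum in the lemma is at least
$$\Xi=\sum_i\sqrt{\tau_i}\ \mathbf 1[\,i\text{ is marked and }|u_i-\theta|\le\sqrt\eta\,].$$

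We bound $\Xi$ without conditioning on statements 1–3. Its terms are i.i.d. and lie in $[0,\epsilon^{-1/2}]$, and the law of $W_i$ does not depend on $u_i$. By (F2), $\Pr[\tau_i>n]=\Theta(n^{-1/2})$; for the lower bound, require that the first step exceed $1$ and that the walk then stay above its first value. Hence
$$\begin{aligned}\mathbb E[\sqrt{\tau_i};\,n_0\le\tau_i\le n_1/2]&\ge\sum_{n_0\le n<n_1/2}(\sqrt{n+1}-\sqrt n)\big(\Pr[\tau_i>n]-\Pr[\tau_i>n_1/2]\big)\\&\ge c\log(n_1/n_0)-C\ \ge\ c'\log N.\end{aligned}$$
By the strong Markov property, the second condition for being marked has a fixed positive probability given $\tau_i$. Thus $\mathbb E\Xi\ge cN\eta^{(d-1)/2}\log N\ge\epsilon^{-1}/(\log N)^{C}$. This exceeds the bound $\epsilon^{-1/2}$ on a single term by a power of $N$. A Chernoff bound gives $\Xi\ge\mathbb E\Xi/2$ with probability $1-O(N^{-2})$. ∎

## Appendix F. Proof of Theorem 5

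Let $s=1/\lceil N^{1/(4d)}\rceil$, and partition $[0,1]^d$ into cubes of side $s$. The cubes holding at most $s^{-2d}$ arms account for at most $s^{-3d}=O(N^{3/4})$ arms. Fix an arm $i$ in any other cube.

By Lemma 7 and the independence of coordinates, each other arm $j$ in that cube has probability at least $(cs)^d$ of keeping every coordinate of $S_j(n)/n$ at least $-2s$ forever. Such an arm exists with probability at least $1-\exp(-c's^{-d})$. Its estimate is never more than $3s$ below $\mu_i$ in any coordinate. Since types are nonnegative, arm $i$ is then abandoned as soon as every coordinate of $S_i(n)/n$ is below $-3s$.

Put $Z_k=2^{-k}S_i(4^k)$ and $\mathcal O=(-\infty,-3)^d$. When such an arm $j$ exists, arm $i$ can survive only if $Z_k\notin\mathcal O$ for all $k\le\log_2(1/s)$. The sequence is a Markov chain, $Z_{k+1}=\frac12Z_k+\frac{\sqrt3}2\xi_k$, with independent standard Gaussian vectors $\xi_k$. Let
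$$q=\inf_{|z|^2\le8d}\Pr[Z_1\in\mathcal O\mid Z_0=z]>0,\qquad\psi(z)=1+\frac q{6d}|z|^2.$$
The expectation $\mathbb E[\psi(Z_1);\,Z_1\notin\mathcal O\mid Z_0=z]$ is at most $1-q/2$ when $|z|^2\le8d$, and at most $1+\frac38\cdot\frac q{6d}|z|^2$ otherwise. In both cases it is at most $\kappa\psi(z)$ for some $\kappa=\kappa(d)<1$. The chain therefore avoids $\mathcal O$ for $k$ steps with probability at most $C\kappa^k$.

Arm $i$ thus survives with probability at most $Cs^{\log_2(1/\kappa)}+\exp(-c's^{-d})$, which is polynomially small in $N$. Summing over the arms completes the proof. ∎
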